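\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\htheta{\hat{\theta}}
\def\one{\mathbf{1}}

\begin{document}

\title{Minimax Lower Bounds for Total Variation Classes:\\
A Short Proof, by Adding One Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimation of a signal of bounded total variation on a
$d$-dimensional grid, in Gaussian noise. \citet{swt} proved a minimax
lower bound for this problem, and a much larger one for linear
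smoothers. Their minimax bound rests on a theorem of \citet{bm} about
$\ell_p$ balls. We give a self-contained proof of it that covers every
radius, keeps the logarithmic factor, holds on every graph, and has the
explicit constant $1/50$. The proof adds one spike to a signal with
$k-1$ randomly placed spikes, and applies the Cauchy--Schwarz
inequality to the estimate at the new location. It needs no packing,
information inequality, posterior calculation, or tail bound. A few
more lines give the bound for linear smoothers.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph on the nodes $V=\{1,\ldots,n\}$, with all
degrees at most $d_{\max}$. The main example is the $d$-dimensional
grid, for which we take $d_{\max}=2d$. We observe
\begin{equation}
\label{eq:model}
y \sim N(\theta_0,\sigma^2 I),
\end{equation}
and wish to estimate $\theta_0\in\R^n$, knowing that it lies in the
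total variation (TV) class
\begin{equation}
\label{eq:class}
\cT(C_n)=\big\{\theta:\|D\theta\|_1\leq C_n\big\},
\quad\text{where}\quad
\|D\theta\|_1=\sum_{(i,j)\in E}|\theta_i-\theta_j|.
\end{equation}
Here $C_n>0$, and $D$ is the edge incidence matrix of $G$. The main
results of \citet{swt}, their Theorems 2 and 3, bound from below the
worst-case risk over \eqref{eq:class} of arbitrary estimators and of
linear ones. The second result has long had an elementary proof. Our
purpose is to show that the first is just as elementary.

\paragraph{Notation.}
For $\cK\subseteq\R^n$, the minimax risk in model \eqref{eq:model} is
\[
R(\cK)=\inf_{\htheta}\;\sup_{\theta_0\in\cK}\;
\frac1n\,\E\|\htheta-\theta_0\|_2^2 .
\]
Restricting the infimum to linear smoothers, $\htheta=Sy$ with
$S\in\R^{n\times n}$, defines $R_L(\cK)$. We write $e_1,\ldots,e_n$
for the standard basis, $\one$ for the all-ones vector, and $\wedge$,
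$\vee$ for minimum and maximum. The normalized radius
\[
r=\frac{C_n}{\sigma d_{\max}}
\]
is used throughout.

\paragraph{Review: lower bounds via Fano's inequality.}
\citet{swt} observe that $\cT(C_n)$ contains the $\ell_1$ ball of
radius $\sigma r$, and then quote Proposition 5 of \citet{bm} for the
minimax risk of that ball. All the difficulty lies in the quoted
result, and particularly in its factor $\sqrt{1+\log(n/r)}$, which is
the price of not knowing where a sparse signal is supported. The
textbook way to get such a factor is to construct a large family of
well-separated sparse vectors and apply Fano's inequality
\citep{rwy,rh}. The shortest version we know is that of \citet{dw}.
It avoids the packing by means of a distance-based Fano inequality, a
mutual information bound, and an estimate of the size of Hamming balls.

\paragraph{Review: lower bounds via sparse priors.}
The other standard approach is to bound a Bayes risk, as in
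\citet{dj}. One can place a single spike in each of several blocks and
study the posterior law of its location \citep{johnstone}. One can also
draw the coordinates independently, which gives a two-point problem in
each coordinate \citep{bnst,ndaoud}. This last method is the closest to
ours. Its prior, however, is not supported on the parameter set, so a
concentration inequality and a comparison of Bayes risks are needed to
account for the mass outside. Nonasymptotic rates for $\ell_p$ balls of
all radii can be found in \citet[Theorem 11.7]{johnstone} and
\citet{ajpu}.

\section{Summary of results}

\paragraph{One inequality for all radii.}
Consider a signal with $k$ spikes of height $\sigma a$. An estimator
whose total squared error is much less than $\sigma^2ka^2$ must find
most of the spikes. It must also be extremely accurate at a typical
empty node, because about $n-k$ such nodes share the same error budget.
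But adding a spike at an empty node changes the law of the data by a
likelihood ratio with second moment only $e^{a^2}$. The two demands
therefore conflict when $e^{a^2}$ is at most of order $(n-k)/k$. We
develop this as follows.

\begin{itemize}
\item Section \ref{sec:spike} turns the observation into an explicit
inequality, valid for all $k$ and $a$.
\item Section \ref{sec:minimax} obtains Theorem 2 of \citet{swt} by
choosing $k$ and $a$.
\item Section \ref{sec:linear} obtains their Theorem 3 from a single
spike.
\end{itemize}

\paragraph{Sources of the ideas.}
Testing the TV class with spikes and constant vectors is the idea of
\citet{swt}, and our proof for linear smoothers only abridges their
elementary one. Averaging two-point bounds over coordinates is the
method of \citet{assouad}. The two-point bound we use is the
Cauchy--Schwarz argument behind the constrained risk inequality of
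\citet{bl}; see also \citet{dr}. Supports of neighboring sizes were
compared by \citet{castro}, for support recovery under adaptive
sensing. Our contribution is to average the Brown--Low argument over
nested supports of sizes $k-1$ and $k$, which we have not seen done
before. Every signal used then lies in the class, and the logarithm
comes directly from the ratio $(n-k+1)/k$.

\section{Analysis over TV classes}

\subsection{Adding one spike}
\label{sec:spike}

We allow spikes along any orthonormal directions, so that the same
lemma handles constant signals. Complete proofs of this and the other
results are in the appendix.

\begin{lemma}
\label{lem:spike}
Let $u_1,\ldots,u_N\in\R^n$ be orthonormal, let
$k\in\{1,\ldots,N\}$, and let $a>0$. Suppose that $\cK$ contains
$\theta_A=\sigma a\sum_{j\in A}u_j$ for every
$A\subseteq\{1,\ldots,N\}$ of size $k-1$ or $k$. Then
\[
nR(\cK)\geq\frac{\sigma^2ka^2}{(1+\sqrt q)^2},
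\quad\text{where}\quad q=\frac{k\,e^{a^2}}{N-k+1}.
\]
\end{lemma}

\begin{remark}
For comparison with the arguments reviewed above, let $\cK$ be the set
of vectors with at most $k\leq n/2$ nonzero entries. The standard basis
and $a^2=\log(en/k)$ give $q\leq 2e$. This is already the familiar
sparse bound, $nR(\cK)\geq\sigma^2k\log(en/k)/12$, with no requirement
that $k$ or $n$ be large.
\end{remark}

\subsection{The minimax lower bound}
\label{sec:minimax}

The next statement is Theorem 2 of \citet{swt}, including the extension
to general graphs in their Remark 3, with their unspecified constant
replaced by $1/50$. Their $\rho_1$ is the root of $\rho\log\rho=2$,
which lies in the interval below.

\begin{theorem}
\label{thm:minimax}
For any $n\geq2$ and $\rho_1\in(2.34,2.35)$,
\[
R(\cT(C_n))\geq\frac1{50}\cdot
\begin{cases}
\dfrac{\sigma C_n\sqrt{1+\log(\sigma d_{\max}n/C_n)}}{d_{\max}n}
& \text{if } \sqrt{\log n}\leq r\leq n/\sqrt{\rho_1},\\[8pt]
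C_n^2/(d_{\max}^2n)\vee\sigma^2/n
& \text{if } r<\sqrt{\log n},\\[2pt]
\sigma^2/\rho_1
& \text{if } r>n/\sqrt{\rho_1}.
\end{cases}
\]
\end{theorem}

The proof divides the radius equally among $k$ spikes. In the first
case we take $k$ near $r/\sqrt{1+\log(n/r)}$, and in the second we take
$k=1$. The third case follows from the first by monotonicity.

\subsection{The minimax linear lower bound}
\label{sec:linear}

For linear smoothers we recover Theorem 3 of \citet{swt}, with the same
constants.

\begin{theorem}
\label{thm:linear}
For any $n\geq1$,
\[
R_L(\cT(C_n))\geq
\frac{\sigma^2C_n^2}{C_n^2+\sigma^2d_{\max}^2n}\vee\frac{\sigma^2}{n}
\geq\frac12\bigg(\frac{C_n^2}{d_{\max}^2n}\wedge\sigma^2\bigg)
\vee\frac{\sigma^2}{n}.
\]
\end{theorem}

\begin{remark}
Fix $\sigma$ and $d\geq2$, and consider the $d$-dimensional grid with
equal sides and the canonical radius $C_n=n^{1-1/d}$. Theorem
\ref{thm:minimax} gives a lower bound of order
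$n^{-1/d}\sqrt{\log n}$, and Theorem \ref{thm:linear} gives one of
constant order. Suitably tuned TV denoising has mean squared error
$O_\P(n^{-1/d}\log n)$ when $d=2$, and
$O_\P(n^{-1/d}\sqrt{\log n})$ when $d\geq3$ \citep{hr,graphtf}. It is
thus optimal up to at most a factor $\sqrt{\log n}$, while no linear
smoother is uniformly consistent. As in \citet{swt}, these upper bounds
are quoted to interpret the theorems, and play no part in proving them.
\end{remark}

\section{Discussion}

The two lower bounds have a common explanation. Suppose the whole
radius is spent on one spike, of height $\sigma r$. In units of
$\sigma^2$, Lemma \ref{lem:spike} and Theorem \ref{thm:linear} force a
worst-case total squared error of at least
\[
\frac{r^2}{\big(1+\sqrt{e^{r^2}/n}\,\big)^2}
\ \text{ for any estimator},
\qquad
\frac{r^2}{1+r^2/n}
\ \text{ for a linear smoother}.
\]
A spike can therefore be hidden from all estimators up to height about
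$\sigma\sqrt{\log n}$, and from linear smoothers up to height about
$\sigma\sqrt n$. Between these heights, a single spike still costs a
linear smoother an error of order $r^2$. Against a general estimator we
split it into many lower spikes, and obtain the order
$r\sqrt{1+\log(n/r)}$.

\appendix

\section{Proofs}

Dividing the data, the parameter and the estimator by $\sigma$ divides
all risks by $\sigma^2$ and leaves $r$ unchanged. We therefore take
$\sigma=1$ throughout.

\subsection{Proof of Lemma \ref{lem:spike} (adding one spike)}

Fix an estimator $\htheta$ with
$M=\sup_{\theta_0\in\cK}\E\|\htheta-\theta_0\|_2^2<\infty$. Draw $k$
indices from $\{1,\ldots,N\}$ uniformly without replacement. Let $A$ be
the set of the first $k-1$, let $i$ be the last, and put
$B=A\cup\{i\}$. Then draw $y$ from $N(\theta_A,I)$ under $\P_0$, and
from $N(\theta_B,I)$ under $\P_1$. Set $X=u_i^T\htheta(y)$.

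Under $\P_0$, given $(A,y)$, the index $i$ is uniform outside $A$.
Under $\P_1$, given $(B,y)$, it is uniform in $B$. Since
$u_i^T\theta_A=0$ and $u_i^T\theta_B=a$, orthonormality gives
\begin{align*}
\E_0X^2&=\frac1{N-k+1}\,\E_0\sum_{j\notin A}
\big(u_j^T(\htheta-\theta_A)\big)^2\leq\frac{M}{N-k+1},\\
\E_1(a-X)^2&=\frac1k\,\E_1\sum_{j\in B}
\big(u_j^T(\htheta-\theta_B)\big)^2\leq\frac Mk.
\end{align*}
The likelihood ratio is $W=d\P_1/d\P_0=\exp(a\,u_i^Ty-a^2/2)$. As
$u_i^Ty$ is standard normal under $\P_0$, we have $\E_0W^2=e^{a^2}$.
By the Cauchy--Schwarz inequality,
\[
a=\E_1(a-X)+\E_0(WX)
\leq\sqrt{\frac Mk}+\sqrt{\frac{e^{a^2}M}{N-k+1}}
=\sqrt{\frac Mk}\,\big(1+\sqrt q\big).
\]
Squaring gives the result. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:minimax} (minimax lower bound)}

Abbreviate $R=R(\cT(C_n))$. Since $\|De_j\|_1\leq d_{\max}$, a sum of
at most $k$ vectors of the form $(r/k)e_j$ lies in $\cT(C_n)$. Lemma
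\ref{lem:spike}, with the standard basis and $a=r/k$, thus gives
\begin{equation}
\label{eq:master}
nR\geq\frac{r^2}{k\,(1+\sqrt{q_k})^2},
\quad\text{where}\quad q_k=\frac{k\,e^{r^2/k^2}}{n-k+1},
\quad k=1,\ldots,n.
\end{equation}

\paragraph{Case $\sqrt{\log n}\leq r\leq n/\sqrt{\rho_1}$.}
Put $t=\sqrt{1+\log(n/r)}$ and $k=\lceil r/t\rceil$. We must show that
$nR\geq rt/50$. In this range $0.8<r<2n/3$, so $t>1.1$. Also, using
$1+\log x\leq x$ and $r^3>1/2$,
\[
t^2\leq\log n+1/r\leq3r^2 .
\]
Hence $r/t\geq1/2$, which implies $k\leq2r/t$. Next, $k-1<r<2n/3$, so
$k\leq n$ and $n-k+1>n/3$. Finally,
$e^{r^2/k^2}\leq e^{t^2}=en/r$. Together these give
\[
q_k\leq\frac{2r}{t}\cdot\frac{en}{r}\cdot\frac3n=\frac{6e}{t}<16,
\]
and \eqref{eq:master} yields $nR\geq r^2/(25k)\geq rt/50$.

\paragraph{Case $r<\sqrt{\log n}$.}
Here $q_1=e^{r^2}/n<1$, so \eqref{eq:master} gives $nR\geq r^2/4$. The
class contains all constant vectors, so Lemma \ref{lem:spike} also
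applies with $N=k=a=1$ and $u_1=\one/\sqrt n$. This gives
$nR\geq(1+\sqrt e)^{-2}>1/8$.

\paragraph{Case $r>n/\sqrt{\rho_1}$.}
The risk $R$ is nondecreasing in $r$. The radius $n/\sqrt{\rho_1}$
falls under the first case, because $n^2/\rho_1>n/2>\log n$. Therefore
$R\geq1/(50\sqrt{\rho_1})\geq1/(50\rho_1)$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:linear} (minimax linear lower
bound)}

For any matrix $S$, we have
$\E\|Sy-\theta_0\|_2^2=\|S\|_F^2+\|(S-I)\theta_0\|_2^2$. Let
$s=S_{ii}$ be a diagonal entry of least absolute value. At
$\theta_0=re_i\in\cT(C_n)$, this error is at least
\[
ns^2+r^2(1-s)^2\geq\frac{nr^2}{n+r^2}\geq\frac{r^2\wedge n}{2},
\]
where the first inequality comes from minimizing over $s$. It remains
to show that the worst-case error is at least $1$. If $S\one\neq\one$,
the error is unbounded over multiples of $\one$, all of which lie in
the class. If $S\one=\one$, then $\|S\|_F^2\geq1$. Dividing by $n$
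gives the theorem. \hfill\qedsymbol

\end{document}
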